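# A short consistency proof for multi-step least squares identification of networks with reduced rank noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Fonken, Ramaswamy and Van den Hof identifies a dynamic network through high-order regressions, each using the residuals of the previous one. We give a short, self-contained proof that these regressions are consistent with probability one. The setting is a stable rational network with correctly specified noise rank and topology. We assume bounded fourth moments, an almost everywhere positive excitation spectrum, informative regressors and a suitable growth rate of the model order. One inequality, obtained from the normal equations, handles every regression. Data informativity is used only afterwards, to cancel a polynomial matrix. As a result, the network estimate does not need the first regression to be informative. The path-based informativity conditions are also proved directly, under a nondegeneracy condition on the known excitation matrix that holds generically and cannot be omitted.

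## 1 Introduction

A dynamic network consists of measured signals that are linked by linear systems and driven by excitations and noise. If the disturbances are correlated or of reduced rank, prediction error identification of the network is in general a non-convex problem [2]. Fonken, Ramaswamy and Van den Hof [1] avoid this by reconstructing the innovation with a high-order ARX model and using it as a regressor, in the tradition of [3, 4]. Their main result consists of consistency of the two high-order estimates (Propositions 1 and 2 of [1]) and path-based conditions for data informativity (Propositions 3 and 4).

The proof in [1] shows, separately for each estimate, that a limit criterion has a unique minimizer. The passage from this criterion to the estimate is left to the general theory [5, 6, 7], and the reconstructed innovation is replaced by its limit. Analyses of a single regression of growing order bound the covariance matrix of its regressors from below [6, 8, 9]. In the present problem the regressors depend on the whole data record, and their spectrum may be singular at some frequencies. The path conditions in [1] are taken from [10], which builds on the generic rank theorem of [11]. A recent treatment along the same lines is [12].

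Our objective is a proof that needs none of these results. To this end we write every regressor as a polynomial filter $\hat P$ applied to one fixed external signal. The normal equations show that the product $\hat\Theta\hat P$ of the estimate and this filter converges, whether or not the regressors are informative. The error in this product is exactly the error in the next $\hat P$, so the argument repeats itself. It then remains to cancel $\hat P$. The only probabilistic tool is Doob's inequality.

The inequality from the normal equations is standard for a single regression; see e.g. [9]. That a singular regression still has a unique residual is noted in [1, Remark 2]. Testing a generic rank on a network that contains only the given paths is the idea used in [11, 13].

Sections 2 and 3 define the network and the estimates. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

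## 2 Dynamic networks

We consider $L$ node signals $w$, excitations $r$ and a noise $e$ of dimension $p\le L$, related by

$$w=G^0(q)w+R^0(q)r+H^0(q)e, \tag{1}$$

where $q^{-1}$ is the delay operator. Subscripts $a$ and $b$ refer to the first $p$ and the last $L-p$ nodes.

**Assumption 1.**

- (a) $G^0$ is strictly proper with zero diagonal. The matrices $G^0$, $R^0$, $H^0$ and $(I-G^0)^{-1}$ are rational, proper and stable.
- (b) The upper $p\times p$ block $H_a^0$ of $H^0$ is monic and has a stable inverse.
- (c) $R^0=\operatorname{diag}(R_a^0,R_b^0)$ and the topology of $G^0$ are known, and $w$ and $r$ are measured.
- (d) $e$ is zero-mean white noise, with covariance $\Lambda^0>0$ for $t\ge1$, and is uncorrelated with $r$ at all lags.
- (e) $(r,e)$ is quasi-stationary with a spectral density. It is the sum of a bounded deterministic sequence and a process $\sum_{k\ge0}h_k\xi(t-k)$. Here $\sum_k|h_k|<\infty$, and the $\xi(t)$ are independent zero-mean vectors with bounded fourth moments.

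Item (e) spells out the standard regularity conditions [5] invoked in [1]. Stability of $G^0$ and $R^0$ is implicit in [1], where the predictor filters are approximated by polynomials.

Define

$$\breve e=H^0(\infty)e,\qquad \bar H^0=H^0-H^0(\infty),\qquad \breve H^0=I+\begin{bmatrix}\bar H^0&0\end{bmatrix}.$$

Then $\breve e_a=e$ and $H^0e=\breve H^0\breve e$. The matrix $\breve H^0$ is block triangular with diagonal blocks $H_a^0$ and $I$. It therefore has a stable inverse, whose last block column is $[0\;\;I]^\top$.

Let $\mathcal N_j$ and $\mathcal V_j$ index the nonzero entries in row $j$ of $G^0$ and $\bar H^0$, respectively. Larger sets are also allowed. As in the propositions of [1], the rank $p$, the node ordering and the sets $\mathcal V_j$ are taken to be correct.

## 3 Estimating the nonparametric models

Put $\breve A^0=(\breve H^0)^{-1}(I-G^0)$ and $B^0=(\breve H^0)^{-1}\begin{bmatrix}R_a^0\\0\end{bmatrix}$. Equation (1) can be written in two ways:

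$$w-\begin{bmatrix}0\\R_b^0\end{bmatrix}r_b=B^0r_a+(I-\breve A^0)w+\breve e, \tag{2}$$

$$w-R^0r=G^0w+\bar H^0e+\breve e. \tag{3}$$

Row $j$ of either equation has the form

$$y=\Theta(q)x+\breve e_j, \tag{4}$$

with $y$ known and $\Theta$ a proper stable row.

- In (2), $x(t)=(r_a(t),w(t-1))$, and $\Theta$ is row $j$ of $[B^0\;\;q(I-\breve A^0)]$.
- In (3), $x(t)=(w_{\mathcal N_j}(t-1),e_{\mathcal V_j}(t-1))$, and $\Theta=q[G^0_{j\mathcal N_j}\;\;\bar H^0_{j\mathcal V_j}]$.

Delays do not affect positivity of a spectrum. So $\Phi_x$ is positive definite at the same frequencies as the spectrum of

$$\kappa=(r_a,w)\quad\text{in (2)},\qquad\bar\kappa_j=(w_{\mathcal N_j},e_{\mathcal V_j})\quad\text{in (3)}.$$

Write $\langle u,v\rangle_N=\frac1N\sum_{t=1}^Nu(t)v(t)$ and $\|u\|_N^2=\langle u,u\rangle_N$. Given an available version $\hat x$ of $x$, let $\hat\Theta$ be any minimizer of $\|y-\hat\Theta\hat x\|_N$ over polynomials in $q^{-1}$ of degree less than $n$. Its residual is $\varepsilon_j=y-\hat\Theta\hat x$. The earlier samples needed in the regressors are taken to be available; they are zero if the network starts at rest.

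The method makes three passes over the nodes.

1. Fit (2) with $\hat x=x$. This gives the estimate $\hat\zeta_N^n$ of Step 2.1 in [1].
2. Fit (3), replacing $e$ by the residual $\varepsilon_a$ of pass 1. This gives the estimate $\hat\eta_N^n$ of Step 3.1.
3. Fit (3) again, using the residual $\varepsilon_a$ of pass 2. This gives the updated $\hat\eta_N^n$.

The later reduction to a Box–Jenkins model is not part of Propositions 1–4 of [1], which refers to [7] for it. We do not treat it here.

## 4 Theoretical analyses

### 4.1 Excitation and model order

The finitely many signals $x$ and $\Theta x$ in (4) are proper stable rational filters of $(r(t),e(t-1))$. Let $d(q)$ be a stable common denominator, monic and polynomial in $q^{-1}$, and put

$$\nu(t)=d(q)^{-1}\begin{bmatrix}r(t)\\e(t-1)\end{bmatrix}.$$

Then $x=P\nu$, where both $P$ and $\Theta P$ are polynomial in $q^{-1}$. By Assumption 1(d),

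$$\mathbb E\,\nu(t-k)\breve e_j(t)=0\qquad(k\ge0). \tag{5}$$

Let $\phi(t)$ stack $\nu(t),\dots,\nu(t-4n+1)$. With $\bar{\mathbb E}=\lim_N\frac1N\sum_{t=1}^N\mathbb E$, let $\lambda_n$ be the smallest eigenvalue of $\Sigma_n=\bar{\mathbb E}\,\phi\phi^\top$. Let $\beta_N$ be the largest absolute entry of $\frac1N\sum_{t=1}^N\mathbb E\,\phi\phi^\top-\Sigma_n$, and put $\gamma_N=\beta_N+N^{-1/2}\log^2N$.

**Assumption 2.**

- (a) $\Phi_r(\omega)>0$ for almost all $\omega$, or there is no excitation signal.
- (b) $n=n(N)\to\infty$ and $n\gamma_N/\lambda_n\to0$.

**Remark 1.** Both consistency results of [1] assume $\Phi_\kappa>0$ at sufficiently many frequencies. For models of unbounded order we read this in the usual way, as almost all frequencies. Remark 3 treats a weaker reading.

Item (a) is then no extra restriction. The data and the estimates depend on $r_b$ only through $R_b^0r_b$, so we may rename this signal $r_b$. Now $\kappa$ is a square filter of $(r,e)$, and $\Phi_\kappa(\omega)>0$ forces $\Phi_r(\omega)>0$.

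**Remark 2.** Item (b) makes the growth rate in [1] explicit. For fixed $n$ we have $\gamma_N\to0$, so (b) holds whenever $n$ grows slowly enough.

For the rate, [1] refers to [6, 7]. In [7, Assumption 3], $r$ is bounded, $\Phi_r\ge cI$ with $c>0$, and the sample covariances of $r$ converge at rate $\sqrt{\log N/N}$, uniformly in the lag. Then $\inf_n\lambda_n>0$. Also $\beta_N=O(\sqrt{\log N/N}+n/N)$, because a delay of $k$ changes $O(k)$ terms of a sum and the impulse response of $1/d$ decays exponentially. So $n\to\infty$ with $n^2\log^4N/N\to0$ suffices. This includes the range $n^{4+\delta}/N\to0$ of [7, Assumption 4].

### 4.2 Consistency of $\hat\zeta_N^n$ and $\hat\eta_N^n$

For a row filter $F$ put

$$\|F\|^2=\bar{\mathbb E}(F\nu)^2=\frac1{2\pi}\int_{-\pi}^{\pi} F\Phi_\nu F^*\,d\omega .$$

For a matrix, take the largest norm of a row. Choose $\rho\in(0,1)$ such that the impulse response of every $\Theta$ is $O(\rho^k)$, and put

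$$\delta_N=\sqrt{n/\lambda_n}\,\gamma_N+\rho^n .$$

This tends to zero, since $\lambda_n\le\lambda_1$. The following lemma is the whole statistical part of the proof. It places no condition on $\Phi_\kappa$ or $\Phi_{\bar\kappa_j}$.

**Lemma 1.** Let Assumptions 1 and 2 hold. With probability one, for large $N$, at each node in pass $i\in\{1,2,3\}$ we have $\hat x=\hat P\nu$ for a polynomial matrix $\hat P$ of degree at most $in$, and

$$\|\hat P-P\|=O(\delta_N),\qquad\|\hat\Theta\hat P-\Theta P\|=O(\delta_N). \tag{6}$$

**Proof.** See Appendix A.

We call $\hat\Theta$ *consistent* if, with probability one:

- the minimizer is unique for large $N$, so that it is given by the usual least squares formula;
- each coefficient of $\hat\Theta$ converges to the corresponding coefficient of $\Theta$;
- $\hat\Theta(e^{\mathrm i\omega})\to\Theta(e^{\mathrm i\omega})$ at all but finitely many frequencies, including all those where $\Phi_x(\omega)>0$;
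- this convergence is uniform if $\Phi_x(\omega)>0$ for every $\omega$.

**Proposition 1 (consistency of $\hat\zeta_N^n$).** Let Assumptions 1 and 2 hold, and let $\Phi_\kappa(\omega)>0$ for some $\omega$. Then pass 1 estimates $\breve A^0$ and $B^0$ consistently.

**Proposition 2 (consistency of $\hat\eta_N^n$).** Let Assumptions 1 and 2 hold, and let $\Phi_{\bar\kappa_j}(\omega)>0$ for some $\omega$. Then passes 2 and 3 estimate row $j$ of $G^0$ and of $\breve H^0-I$ consistently, whichever minimizers were chosen in the earlier passes.

**Proof.** See Appendix B.

Unlike its counterpart in [1], Proposition 2 does not assume the spectral condition of Proposition 1.

**Remark 3.** Suppose that $\Phi_r>0$ holds only on a set of positive measure, as for band-limited excitation, and keep the other assumptions. Then Lemma 1 still holds. With probability one, $\hat\Theta\to\Theta$ in measure on $\{\omega:\Phi_x(\omega)>0\}$; see Appendix B. In this case we make no claim about the other frequencies.

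### 4.3 Generic data informativity conditions

The graph of the network has a vertex for each component of $w$, $r$ and $e$, and an edge for each structurally nonzero entry of $G$, $R^0$ and $H$. Each such entry of $G$ and $H$ has its own parameters, including a free numerator coefficient, as in the Box–Jenkins structure of [1]. *Generically* means for almost all values of these parameters.

Given vertex-disjoint paths, consider those that start at an excitation. Let $R_*$ be the square submatrix of $R^0$ whose columns are these excitations and whose rows are the nodes that these paths enter first. We call the paths *nondegenerate* if $\det R_*\not\equiv0$, an empty determinant being 1.

**Proposition 3.** Under Assumptions 1 and 2(a), $\Phi_\kappa>0$ almost everywhere if and only if $R_b^0$ has full row rank as a rational matrix. This is the case if there are $L$ nondegenerate vertex-disjoint paths from $(r_b,e)$ to $w$.

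**Proposition 4.** Let Assumptions 1 and 2(a) hold, and put $\mathcal X_j=\{1,\dots,p\}\setminus\mathcal V_j$. If there are $|\mathcal N_j|$ nondegenerate vertex-disjoint paths from $(r,e_{\mathcal X_j})$ to $w_{\mathcal N_j}$, then generically $\Phi_{\bar\kappa_j}>0$ almost everywhere.

**Proof.** See Appendices C and D.

**Remark 4.** With its rows and columns ordered by path, $R_*$ has nonzero diagonal entries. Nondegeneracy is therefore automatic if each excitation enters one node, as in the examples of [1]. It also holds for almost all values of the nonzero entries of $R^0$. So if genericity includes $R^0$, we recover the statements of [1] without an extra condition.

For fixed $R^0$ the condition cannot be omitted. Take $L=3$, $p=1$, $r=r_b$, $R_b^0=\begin{bmatrix}1&1\\1&1\end{bmatrix}$, $\mathcal N_1=\{2,3\}$ and $\mathcal V_1=\{1\}$. The required disjoint paths exist. But $\kappa$ and $\bar\kappa_1$ have three components and are driven only by $e_1$ and $r_1+r_2$, so their spectra are always singular. That known entries need care in path criteria is also noted in [12, 14].

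### 4.4 Reduced rank noise example

For the six-node network with $p=4$ in [1, Section 5.3.2], the paths required by Proposition 4 are listed there, and all of them start at noise signals. The excitations $r_5$ and $r_6$ are added there only to make pass 1 informative. By Propositions 2 and 4, passes 2 and 3 are generically consistent on this graph without any external excitation.

## 5 Conclusions

Under Assumptions 1 and 2, the error of each high-order regression, measured as a filter of the external signals, obeys the same bound. Consistency follows by cancelling a polynomial matrix of full row rank. Informativity is thus needed only in the regression whose coefficients are of interest, and it can be checked by evaluating one determinant.

## Appendix A. Proof of Lemma 1

Below, $C$ denotes finite constants that may depend on the realization, but not on $N$, $n$ or $F$.

### A.1 Sample averages

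We show that with probability one, for large $N$, all polynomial rows $F$ of degree less than $4n$ satisfy

$$\tfrac12\|F\|\le\|F\nu\|_N\le2\|F\|,\qquad|\langle F\nu,\breve e_j\rangle_N|\le C\delta_N\|F\|. \tag{7}$$

The bounds hold for all $F$ at once, so $F$ may depend on the data.

For components $u,v$ of $(\nu,\breve e)$ put

$$S_{kl}(N)=\sum_{t=1}^N\big(u(t-k)v(t-l)-\mathbb E\,u(t-k)v(t-l)\big).$$

Expand $u$ and $v$ by Assumption 1(e). This writes $S_{kl}$ as a combination of elementary sums, with absolutely summable weights that do not depend on $k,l$. The $t$-th term of an elementary sum is either a bounded deterministic multiple of a component of $\xi(t-s)$, or a centred product of components of $\xi(t-s)$ and $\xi(t-s')$.

By independence, each elementary sum is a martingale $X(N)$ whose increments have uniformly bounded variance. Doob's inequality states that $\mathbb E\max_{N\le M}X(N)^2\le4\,\mathbb EX(M)^2$. With the triangle inequality it gives $\mathbb E\max_{N\le M}S_{kl}(N)^2=O(M)$, uniformly in $k,l$. Hence

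$$\sum_{m\ge1}\frac1{m^42^m}\sum_{0\le k,l<2^m}\frac{\max_{N\le2^m}S_{kl}(N)^2}{(k+1)(l+1)}$$

has finite mean, its $m$-th term having mean $O(m^{-2})$. It is therefore finite with probability one. Taking $2^{m-1}<N\le2^m$, we obtain

$$\sum_{k<K,\ l<K'}S_{kl}(N)^2\le CKK'N\log^4N\qquad(K,K'\le N).$$

By Assumption 2(b), $4n\le N$ for large $N$. Use $K=K'=4n$, and then $K=4n$, $K'=1$ together with (5). In the Frobenius and Euclidean norms this gives

$$\Big|\frac1N\sum_{t=1}^N\phi\phi^\top-\Sigma_n\Big|\le Cn\gamma_N=o(\lambda_n),\qquad\Big|\frac1N\sum_{t=1}^N\phi\,\breve e_j\Big|\le C\sqrt n\,\gamma_N .$$

If $f$ is the coefficient vector of $F$, then $F\nu=f^\top\phi$ and

$$\|F\|^2=f^\top\Sigma_nf\ge\lambda_n|f|^2. \tag{8}$$

This proves (7).

### A.2 The normal equations

Let $n$ exceed the degrees of all $P$ and $\Theta P$. In pass 1 we take $\hat P=P$. Suppose that in pass $i\le3$ we have $\deg\hat P\le in$ and $\|\hat P-P\|=O(\delta_N)$.

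Let $\Theta_n$ consist of the first $n$ terms of $\Theta$, and put

$$F=(\hat\Theta-\Theta_n)\hat P,\qquad D=\Theta P-\Theta_n\hat P=(\Theta-\Theta_n)P+\Theta_n(P-\hat P).$$

Both are polynomials of degree less than $(i+1)n\le4n$. Delays preserve $\|\cdot\|$, so the triangle inequality gives

$$\|D\|\le C\rho^n+C\|\hat P-P\|=O(\delta_N).$$

By (4), the residual is

$$\varepsilon_j=\breve e_j+(D-F)\nu. \tag{9}$$

The normal equations make it orthogonal to $F\nu=(\hat\Theta-\Theta_n)\hat x$. With (7),

$$\tfrac14\|F\|^2\le\|F\nu\|_N^2=\langle F\nu,\ \breve e_j+D\nu\rangle_N\le\big(C\delta_N+4\|D\|\big)\|F\|.$$

So $\|F\|=O(\delta_N)$, and $\Theta P-\hat\Theta\hat P=D-F$ has norm $O(\delta_N)$.

The next pass uses $\varepsilon_j(t-1)$ in place of $e_j(t-1)$ for $j\le p$. By (9), this adds $q^{-1}(D-F)$ to the corresponding row of its matrix $P$. The addition has degree at most $(i+1)n$ and norm $O(\delta_N)$, which completes the induction. ∎

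## Appendix B. Proof of Propositions 1 and 2

By (8) and the Cauchy–Schwarz inequality, a row $F$ of degree less than $4n$ satisfies $|F(z)|\le2\sqrt{n/\lambda_n}\,\|F\|$ for $|z|\ge1$. Moreover,

$$\sqrt{n/\lambda_n}\;\delta_N=n\gamma_N/\lambda_n+\rho^n\sqrt{n/\lambda_n}\to0 .$$

The first term vanishes by Assumption 2(b). For the second term this is immediate if $\Phi_r\ge cI$ or $r$ is absent, and Appendix E covers the general case. Lemma 1 thus gives

$$\hat P\to P\quad\text{and}\quad\hat\Theta\hat P\to\Theta P\qquad\text{uniformly on }|z|\ge1 .$$

On every compact subset of $|z|\ge1$ where $P$ has full row rank, it follows that

$$\hat\Theta=(\hat\Theta\hat P)\,\hat P^*(\hat P\hat P^*)^{-1}\to\Theta\quad\text{uniformly}. \tag{10}$$

Since $\Phi_x=P\Phi_\nu P^*$, the matrix $P(e^{\mathrm i\omega})$ has full row rank wherever $\Phi_x(\omega)>0$. By hypothesis there is such a frequency. So some maximal minor of $P$ is a nonzero polynomial, and $P$ loses rank at only finitely many points. This proves the claims about the frequency response. Cauchy's formula on a circle that avoids these points gives convergence of each coefficient.

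Finally, two minimizers $\hat\Theta$ and $\hat\Theta'$ have the same fitted values. By (7) and (8), $(\hat\Theta-\hat\Theta')\hat P=0$. For large $N$ the polynomial matrix $\hat P$ has full row rank, so $\hat\Theta=\hat\Theta'$. ∎

*Proof of Remark 3.* Appendix A uses Assumption 2(a) only through $\lambda_n>0$. This still holds, because a nonzero polynomial has finitely many zeros. Put $W=\Phi_\nu^{1/2}$. By (6), $\hat PW\to PW$ and $\hat\Theta\hat PW\to\Theta PW$ in $L^2$. Every subsequence therefore has a further subsequence along which both converge almost everywhere. Along it, apply (10) pointwise with $\hat PW$ in place of $\hat P$. The limit $PW$ has full row rank exactly where $\Phi_x>0$. ∎

## Appendix C. Proof of Proposition 3

Equation (1) gives

$$\kappa=\begin{bmatrix}I&0\\0&(I-G^0)^{-1}\end{bmatrix}\begin{bmatrix}I&0&0\\R_a^0&H_a^0&0\\0&H_b^0&R_b^0\end{bmatrix}\begin{bmatrix}r_a\\e\\r_b\end{bmatrix}.$$

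The signal on the right has a positive definite spectrum almost everywhere. The first factor and $H_a^0$ are invertible, so the product has full row rank exactly when $R_b^0$ does. This proves the equivalence.

If $L$ disjoint paths end at the $L$ nodes, each path is a single edge. Since $r_b$ does not enter $w_a$, the paths to $w_a$ use all $p$ noise signals. The paths to $w_b$ therefore start in $r_b$, and $R_*$ is a nonsingular submatrix of $R_b^0$ of size $L-p$. ∎

## Appendix D. Proof of Proposition 4

The transfer matrix from $((r,e_{\mathcal X_j}),e_{\mathcal V_j})$ to $\bar\kappa_j$ has the form $\begin{bmatrix}J&*\\0&I\end{bmatrix}$. It suffices to find a maximal minor of $J$ that is not identically zero. Let $\Delta$ be the minor of $(I-G)^{-1}[R^0\;\;H]$ whose rows are $\mathcal N_j$ and whose columns are the starting signals of the paths.

Fix a real $z_0>1$ with $\det R_*(z_0)\ne0$. Then $\Delta(z_0)$ is a rational function of the values that the entries of $G$ and $H$ take at $z_0$. To see that this function is nonzero, assign the value $\tau$ to the $G$-edges on the paths, 1 to the $H$-edges on the paths, and 0 to all other entries of $G$ and $H$. These values need not come from an admissible network.

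The row of $(I-G)^{-1}$ that belongs to the end of a path now has $\tau^k$ at the node $k$ steps earlier on that path, and zeros elsewhere. Divide each such row by its highest power of $\tau$ and let $\tau\to\infty$. The rescaled minor tends to the minor of $[R^0\;\;H]$ on the first nodes and the starting signals. Its noise columns are unit vectors, so it equals $\pm\det R_*(z_0)\ne0$.

A nonzero rational function vanishes only on a null set. For fixed stable denominators, the values at $z_0$ are a surjective affine function of the numerator coefficients. Hence $\Delta(z_0)\ne0$ for almost all parameters. For these parameters $\Delta(z)$ has only finitely many zeros. ∎

## Appendix E. Excitation spectra that are not bounded away from zero

Let $\Phi_\nu>0$ almost everywhere. We show that $\lambda_n\ge c_\sigma\sigma^{16n}$ for every $\sigma\in(0,1)$, with $c_\sigma>0$. Taking $\sigma^8>\rho$ then gives $\rho^n\sqrt{n/\lambda_n}\to0$. The bound is a form of the classical Erdős–Turán criterion [15], and we prove it by the standard two-constants argument.

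Let $m$ be normalized arc length on the unit circle, and put $K=(1+\sigma)/(1-\sigma)$. Choose $c>0$ such that the complement of $\Omega=\{e^{-\mathrm i\omega}:\Phi_\nu(\omega)\ge cI\}$ has measure at most $1/(2K)$. Let $g$ be a scalar polynomial of degree less than $4n$ with $\int|g|^2dm=1$, and put $\alpha=\int_\Omega|g|^2dm\in(0,1]$.

By Parseval's identity, $|g(z_1)|\ge\sigma^{4n}$ at some point with $|z_1|=\sigma$. The Poisson measure $\mu$ of $z_1$ has density at most $K$, so $\mu(\Omega)\ge\frac12$. Let $\chi=1/\alpha$ on $\Omega$ and $\chi=1$ elsewhere. Subharmonicity of $\log|g|$ and Jensen's inequality give

$$\log\sigma^{8n}+\tfrac12\log\frac1\alpha\le\int\log(\chi|g|^2)\,d\mu\le\log\int\chi|g|^2d\mu\le\log(2K).$$

Thus $\alpha\ge\sigma^{16n}/(2K)^2$. Applying this to each nonzero entry of a row $F$, after scaling, gives $\|F\|^2\ge c\,(2K)^{-2}\sigma^{16n}|f|^2$. ∎
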